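# Near-Optimal Planning in Serial Supply Chains with Any Number of Echelons, Heterogeneous Vehicles, and Slightly Augmented Capacities

Claude

*Autonomous unpublished manuscript*

We consider a serial supply chain in which each of $L$ echelons is replenished by its own fleet of capacitated vehicles. With capacities in every echelon and general concave costs, the known exact algorithms take time exponential in $L$. We show that this exponential dependence disappears if an arbitrarily small error is allowed in both cost and capacity. For every $\varepsilon\in(0,1]$, our algorithm books vehicle and storage space at a cost of at most $1+\varepsilon$ times the optimum. It returns a plan that meets every demand on time and exceeds no booking by more than a factor $1+\varepsilon$. The running time is $\exp((\log(n\Delta)/\varepsilon)^{O(1)})$, where $n$ is the input length and $\Delta$ is the ratio of the largest to the smallest positive demand. Fleets and capacities may vary freely over echelons and periods, and costs need only be nondecreasing and vanish at zero. For concave costs, unlimited storage, and linear outsourcing at a bounded markup, we obtain an approximation scheme that violates no capacity.

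*Key words:* multi-echelon lot-sizing, serial supply chain, heterogeneous vehicles, outsourcing, approximation scheme, resource augmentation, planar separator

---

## 1. Introduction

A product often passes through plants, ports and several warehouses before it reaches a customer. Each link has a limited fleet of vehicles that differ in size and price. Setup costs favor a few large shipments, while capacities force shipments to be spread over time. Since a decision on one link restricts all the others, the chain has to be planned as a whole.

Kulkarni and Bansal give polynomial algorithms for two echelons with one or two stationary vehicles per link, and they ask about longer chains. With one vehicle per link and a fixed number of capacity values, Ahmed et al. (2016) give a polynomial algorithm for every *fixed* number $L$ of echelons. Its exponent grows with $L$, because the state of the dynamic program contains every inventory level. They list variable $L$ as an open case. The dependence on $L$ is the subject of this paper.

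### 1.1. Problem Definition and Contributions

There are $T$ periods with demands $d_t\ge0$, not all zero. In period $t$, a finite fleet $\mathcal V_t^e$ can carry goods into echelon $e\in\{1,\dots,L\}$. Let $x_t^{e,i}$ be the load of vehicle $i$, and let $s_t^e$ be the inventory in the *store* of echelon $e$ at the end of period $t$. The problem is

$$\text{Minimize }\sum_{t=1}^T\sum_{e=1}^L\Big(h_t^e(s_t^e)+\sum_{i\in\mathcal V_t^e}f_t^{e,i}(x_t^{e,i})\Big)\tag{$\mathcal P$}$$

$$\text{s.t. } s_{t-1}^e+x_t^e=s_t^e+x_t^{e+1},\quad x_t^e=\sum_i x_t^{e,i},\quad x_t^{L+1}=d_t,\quad s_0^e=s_T^e=0,\quad x,s\ge0,\tag{1a}$$

$$x_t^{e,i}\le C_t^{e,i},\qquad s_t^e\le S_t^e.\tag{1b}$$

Data are rational, and capacities may be infinite. Each cost function is nondecreasing, vanishes at zero, and can be evaluated in polynomial time. Setup costs are included in $f_t^{e,i}$. We assume that $\mathcal P$ is feasible. We write OPT for the infimum of its objective, $n\ge LT$ for the input length, and $\Delta$ for the ratio of the largest to the smallest positive demand.

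A *plan* is a solution of (1a). A *booking* assigns to every vehicle and store a quantity within its capacity. Its cost is the objective evaluated at these quantities.

**Contributions of this paper.** For every $\varepsilon\in(0,1]$ we prove the following.

(i) In time $\exp((\log(n\Delta)/\varepsilon)^{O(1)})$, one can compute a booking of cost at most $(1+\varepsilon)\mathrm{OPT}$, together with a plan whose loads and inventories are at most $1+\varepsilon$ times the booked quantities (Theorem 2). The hidden constant is absolute. Dividing this plan by $1+\varepsilon$ respects every capacity and serves a fraction $1/(1+\varepsilon)$ of *each* demand.

(ii) For concave costs, one can compute in the same time a fully feasible plan whose cost is at most $(1+\varepsilon)^2$ times the optimum for capacities divided by $1+\varepsilon$. This assumes that the reduced instance is feasible (Theorem 3(a)).

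(iii) For concave costs, unlimited storage, and linear outsourcing at a markup of at most $\lambda$, one can compute a fully feasible plan of cost at most $(1+\varepsilon)\mathrm{OPT}$. The time is $\exp((\lambda\log(n\Delta)/\varepsilon)^{O(1)})$ (Theorem 3(b)).

| Echelons | Capacities | Contributor | Guarantee | Complexity |
|---|---|---|---|---|
| any | none | Zangwill (1969) | exact | $O(LT^4)$ |
| any | first echelon, stationary | Hwang et al. (2013) | exact | $O(LT^8)$ |
| 2 | one stationary vehicle per link | Kulkarni and Bansal | exact | $O(T^{10})$ |
| any | one vehicle per link, $k$ values | Ahmed et al. (2016) | exact | $(LT)^{O(kL)}$ |
| any | arbitrary fleets | This paper | $1+\varepsilon$ in cost and capacity | $\exp((\log(n\Delta)/\varepsilon)^{O(1)})$ |

**Table 1.** Algorithms for serial lot-sizing. The first four rows assume concave costs.

**Significance of Results in Table 1.** For fixed $\varepsilon$ and quasi-polynomially bounded $\Delta$, our running time is quasi-polynomial in the horizon, the number of echelons, and the number of vehicle types simultaneously. The result falls short of an exact algorithm. We also do not obtain an approximation scheme for general $\mathcal P$ without capacity augmentation. The exponents are large, so the algorithm is not intended for computation.

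### 1.2. Key Features of the Algorithm

The algorithm divides an instance into parts, solves them independently, and joins the results. The difficulty is that independent solutions may compete for a vehicle or disagree about where goods are stored.

We resolve this with a dichotomy. Number the units in order of delivery, and consider a time window that carries little of the optimal cost. If all cheap solutions route a given unit in nearly the same way, the earlier units can be separated from the later ones. Otherwise, buying two cheap solutions provides enough freedom to separate the past from the future for the units near that one. A planar separator theorem assembles these two kinds of local cut into a cheap balanced cut.

**Organization of the paper.** Section 2 reviews earlier work. Section 3 describes the recursion, and Section 4 proves that its partial solutions can be joined. Section 5 treats concave costs and outsourcing, and Section 6 concludes. Scaling is deferred to Appendix A.

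## 2. Literature Review

**Single-Echelon Lot-Sizing Problems.** The problem is polynomial for a stationary capacity (Florian and Klein 1971) and NP-hard for time-varying capacities (Florian et al. 1980). In the latter case, van Hoesel and Wagelmans (2001) give fully polynomial approximation schemes. Mehiri et al. (2026) identify further polynomial cases through the additive structure of the capacities.

**Multi-Echelon Lot-Sizing Problems.** Zangwill (1969) solves the uncapacitated chain. For a stationary capacity in the first echelon, van Hoesel et al. (2005) give an algorithm that is exponential in $L$, and Hwang et al. (2013) give a polynomial one. Goisque and Rapine (2016) obtain an algorithm polynomial in $L$ for a batch-cost model with the same stationary batch size and capacity at every level. The closest results to ours are those of Ahmed et al. (2016) and of Kulkarni and Bansal in Table 1.

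**Capacitated Network Design.** In general directed networks, buying enough capacity for a single flow is as hard to approximate as label cover (Chakrabarty et al. 2015). Approximation schemes are known for series-parallel networks (Demgensky et al. 2000), which do not include long serial chains over many periods.

**Techniques Used Here.** Cumulative quantities are the face potentials of a planar flow (Hassin 1981). Combining them by minima and maxima uses the lattice structure studied by Khuller et al. (1993). Guessing a cheap separator of an unknown optimum is the approach of Adamaszek and Wiese (2013), among others. The only substantial external result we use is Lemma 2, a version of the separator theorem of Lipton and Tarjan (1979).

## 3. Recursive Algorithm for Problem $\mathcal P$

In Sections 3 and 4, demands are integers with total $D\ge1$, costs are integers or $\infty$, and we compare with the best integer plan. Appendix A removes these assumptions.

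### 3.1. Definitions and Characteristics of Schedules

Split each period into $2L+1$ steps. The shipment into echelon $e\le L$ takes place in step $e$, and the demand is withdrawn in step $L+1$. In step $L+1+e$, nothing moves and the holding cost of echelon $e$ is paid. From now on $t$ indexes steps.

Form a grid with nodes $(e,t)$, for $1\le e\le L+1$ and $0\le t\le(2L+1)T$. Each edge $a$ has a lower end $a^-$ and an upper end $a^+$. The edges of column $t$ are the vertical edges from $(e+1,t)$ up to $(e,t)$, and the horizontal edges from $(e,t-1)$ up to $(e,t)$. A horizontal edge is *closed* if row $e$ receives nothing in step $t$ under the convention above.

**Definition 1 (Schedule).** For a function $X$ on the nodes, the *load* of $a$ is $\nabla X(a)=X(a^+)-X(a^-)$. We call $X$ a *schedule* if all loads are nonnegative and closed edges have load zero.

Read $X(e,t)$ as the cumulative amount received by echelon $e$. Plans then correspond to schedules that equal $0$ in the first column, $D$ in the last column, and the cumulative demand in row $L+1$.

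There are $2LT$ *priced* edges, with at most one per column and none in column $0$. A priced edge has a nondecreasing cost $c_a$ on $\{0,\dots,D\}$, with $c_a(0)=0$. It is either a holding cost or the least cost of dividing a load among a fleet, and it is infinite above capacity.

Fix a rational $\eta\in(0,1/10]$. Put $H(0)=0$, $H(B)=1+\lfloor\log_{4/3}B\rfloor$ for $B\ge1$, and $\sigma(B)=(1+\eta)^{2H(B)}$.

**Definition 2 (Subproblem).** A *subproblem* consists of a set $F$ of priced edges, integer node bounds $0\le\mathrm{lo}\le\mathrm{hi}\le D$, and an integer budget $B\ge0$.

- A *witness* is an integer schedule $X^*$ within the bounds such that $\sum_{a\in F}c_a(\nabla X^*(a))\le B$.
- An *answer* is a vector $u\in\{0,\dots,D\}^F$ and a real schedule $Y$ within the bounds such that
$$\sum_{a\in F}c_a(u_a)\le\sigma(B)B,\qquad\nabla Y(a)\le\sigma(B)u_a\quad(a\in F).$$

Given limits $\kappa(a)\in[0,\infty]$ that vanish on closed edges, define the *length* of a path as follows. An edge counts $\kappa(a)$ when traversed from $a^-$ to $a^+$, and $0$ in the other direction.

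**Lemma 1.** *A schedule within the bounds with $\nabla Y\le\kappa$ exists if and only if every path, from $p$ to $q$ say, has length at least $\mathrm{lo}(q)-\mathrm{hi}(p)$. Such a schedule can be found in polynomial time.*

*Proof.* Necessity follows by summing along the path. For sufficiency, take $Y(q)=\min_p\{\mathrm{hi}(p)+\operatorname{dist}(p,q)\}$. □

This settles the case $B=0$: book the largest load of cost zero on each edge of $F$, and apply Lemma 1.

**Lemma 2 (Djidjev 2000, Aleksandrov et al. 2006).** *There is an absolute constant $C_0\ge1$ with the following property. Let a planar graph have nonnegative vertex weights and nonnegative vertex costs. Its vertices can be partitioned into $A_1,A_2,S$ so that no edge joins $A_1$ to $A_2$, each of $A_1,A_2$ has at most $2/3$ of the total weight, and $S$ has total cost at most $C_0(\sum_v\mathrm{cost}(v)^2)^{1/2}$.*

With $C_1=\lceil6000C_0^2\rceil$, define the parameters

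$$\delta=\frac{\eta}{32},\qquad M=\Big\lceil\frac{C_1}{\eta^3}\Big\rceil,\qquad N=\Big\lceil\frac{(4M+2)(1+\lceil\log_2D\rceil)}{\delta}\Big\rceil+1,$$

$$K=\Big\lceil\frac{C_1N^3}{\eta^2}\Big\rceil,\qquad\gamma=\frac{\delta}{7((K+1)N+1)},\qquad\varphi=\frac{\eta\gamma}{20}.$$

These numbers and their reciprocals are all at most $(\log_2(2D)/\eta)^{O(1)}$.

### 3.2. Decomposing a Given Subproblem

Let $B\ge1$, fix a witness $X^*$, and put $w(a)=c_a(\nabla X^*(a))$ for $a\in F$. We describe a deterministic procedure SOLVE as if $X^*$ were known. Section 4.3 replaces this knowledge by enumeration. Inductively, a call with a smaller budget returns an answer or fails, and it does not fail if a witness exists.

**Step 1. Windows.** For each of the fewer than $K$ edges with $w(a)>B/K$, fix both ends at their values in $X^*$, book the exact load, and delete $a$ from $F$. Below, $F$ denotes the remaining set.

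Choose *border* columns $0=t_0<\dots<t_m=(2L+1)T$ greedily, ending a window as soon as its weight reaches $B/K$. *Window* $j$ has the nodes in columns $t_{j-1},\dots,t_j$. Its edge set $E_j$ consists of the edges of columns $t_{j-1}+1,\dots,t_j$, and the edges of column $0$ are added to $E_1$. Then $m\le K+1$ and $w(F\cap E_j)\le2B/K$.

**Step 2. Heights and lines.** For each $a\in F$, place weight $w(a)$ on each of the numbers $X^*(a^-)$ and $X^*(a^+)$. A greedy scan gives a set $Z\subseteq[0,D]$ of at most $2M+2$ integers, including $0$ and $D$, such that each open interval between consecutive members has weight at most $B/M$. Define

$$r(y)=\max\{1,\operatorname{dist}(y,Z)\},\qquad\psi(y)=\int_0^y\frac{dx}{r(x)}.$$

We call $\psi(y)$ the *height* of $y$. Since $r$ is 1-Lipschitz, $r(y')\le r(y)\exp|\psi(y')-\psi(y)|$. For $0\le s\le1/2$, it follows that

$$|\psi(y')-\psi(y)|\le s\ \Rightarrow\ |y'-y|\le2s\,r(y),\qquad|y'-y|\le s\,r(y)\ \Rightarrow\ |\psi(y')-\psi(y)|\le2s.\tag{2}$$

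*Line* $i$ is the height $i\delta$, for integers $i$ with $0\le i\delta\le\psi(D)$. Each gap of $Z$ contributes at most $2(1+\ln D)$ to $\psi(D)$, so there are at most $N$ lines. Put $z_i=\psi^{-1}(i\delta)$. Line $i$ is *fine* if $r(z_i)<3$, and *coarse* otherwise. By (2),

$$\text{two numbers with heights within }2\delta\text{ of a fine line differ by less than }1/2.\tag{3}$$

The *collar* of a coarse line is $U_i=\{y:|\psi(y)-i\delta|<1\}$. We have $r>1$ on $U_i$. Hence $U_i$ misses $Z$ and has weight at most $B/M$.

At every border node $v$, restrict the bounds to the integers $y$ with $\lfloor\psi(y)/\varphi\rfloor=\lfloor\psi(X^*(v))/\varphi\rfloor$. From now on, "the bounds" and $\mathrm{lo},\mathrm{hi}$ refer to the result. The bounds of a border node differ in height by at most $\varphi$.

**Step 3. Probes.** For each window $j$, each node $v$ in it, and each integer $y$ within the bounds of $v$, call SOLVE with edge set $F\cap E_j$, budget $\lfloor2B/K\rfloor$, and $v$ fixed at $y$. These calls are the *probes*.

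Let $\mathrm{lo}_j(v)$ and $\mathrm{hi}_j(v)$ be the least and greatest $y$ for which the probe succeeds. It succeeds for $y=X^*(v)$. The *narrow bounds* of $v$ are the intersection of the intervals $[\mathrm{lo}_j(v),\mathrm{hi}_j(v)]$ over the windows containing $v$. The witness lies within them.

**Step 4. Clear and blocked cells.** A *cell* $(j,i)$ is a pair of a window and a line. Its radius is

$$\max_{a\in E_j}\ \min\{\psi(\mathrm{hi}_j(a^+))-i\delta,\ \ i\delta-\psi(\mathrm{lo}_j(a^-))\}.$$

There are at most $(K+1)N$ cells. We can therefore choose $b$, with $\delta\le b\le2\delta-7\gamma$, so that no radius lies in $(b,b+7\gamma)$. A cell is *clear* if its radius is at most $b$, and *blocked* otherwise.

An edge $a\in E_j$ is *above* line $i$ if $\psi(\mathrm{lo}_j(a^-))\ge i\delta-b$. It is *below* line $i$ if $\psi(\mathrm{hi}_j(a^+))\le i\delta+b$. If $(j,i)$ is clear, every edge of $E_j$ is above or below line $i$, or both. If $(j,i)$ is blocked, there are an edge $a\in E_j$ and two probe schedules $P^+,P^-$ with

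$$\psi(P^+(a^+))\ge i\delta+b+7\gamma,\qquad\psi(P^-(a^-))\le i\delta-b-7\gamma.\tag{4}$$

**Step 5. Separator.** A *run* is a maximal sequence of consecutive clear cells on one line. A *piece* is a run or a single blocked cell. Contracting the runs in the rectangular grid of cells gives a planar graph on the pieces.

For each $a\in F\cap E_j$ with $w(a)>0$, give weight $w(a)$ to the piece containing $(j,i(a))$, where $i(a)=\lfloor\psi(X^*(a^-)+\tfrac12)/\delta\rfloor$.

For a run $k$ on a coarse line $i$, let $\mu_k$ be the total $w$ of the edges of $F$ in its windows that have an end with $X^*$-value in $U_i$. Put $\mu_k=0$ for all other pieces. Then $\mu_k\le B/M$. Also $\sum_k\mu_k\le6B/\delta$, since a number lies in at most $3/\delta$ collars.

Give piece $k$ the cost $\mu_k+\tau$, where $\tau=16NB/K$. The squares of these costs sum to at most

$$\frac{12B^2}{\delta M}+\frac{1024N^3B^2}{K}\le\frac{1408\,\eta^2B^2}{C_1}.$$

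Lemma 2 gives a partition $A_1,A_2,S$ with

$$\sum_{k\in S}(\mu_k+\tau)\le\eta B/2.\tag{5}$$

Cells of $A_1$ and $A_2$ have *color* 1 and 2, and cells of $S$ are *selected*. A window is *special* if it contains a selected blocked cell, or immediately precedes or follows a selected run. The other windows are *ordinary*. There are at most $2|S|$ special windows.

In an ordinary window, the selected cells are clear. Let their lines be $i_1<\dots<i_g$. Assign an edge to *slab* $k$ if $i_k$ is the highest of these lines that it is above, and to slab $0$ if there is none. Such an edge is above $i_1,\dots,i_k$ and below the others. The cells strictly between $i_k$ and $i_{k+1}$ have a common color, where $i_0=-\infty$ and $i_{g+1}=\infty$. Give slab $k$ this color, or color 1 if there are no such cells.

**Step 6. Recursive calls.** To *clip* a number to an open interval $I$ means to move it to the nearest point of $[\lfloor\inf I\rfloor,\lceil\sup I\rceil]$. Clipping preserves integer schedules and does not increase loads. Moreover,

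$$\text{if an interval of bounds meets }I,\text{ then clipping it to }I\text{ gives a subinterval of it.}\tag{6}$$

We use the following calls.

(a) For $\chi=1,2$, take the edges of $F$ that lie in special windows or in slabs of color $\chi$, with the narrow bounds. Denote the returned schedule by $X_\chi$.

(b) For each ordinary window $j$, let $U$ be the union of the collars of its selected coarse lines. For each component $I$ of $U$, take $F\cap E_j$ with the narrow bounds clipped to $I$. Denote the returned schedule by $R_{j,I}$.

(c) For each selected run $k$ on a coarse line $i$, take the edges of $F$ in its windows and in the at most two adjacent windows. Use the narrow bounds clipped to $U_i$. Denote the returned schedule by $R_k$.

(d) For each blocked cell of each special window, retain the two probes in (4).

In (a), the budget is the cost of $X^*$ on the edge set of the call. In (b) and (c), it is the cost of the clipped $X^*$. All these calls therefore succeed. For $a\in F$, let $u_a$ be the largest quantity booked on $a$ in (a)–(d).

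### 3.3. Cost of the Decomposition

**Lemma 3.** *Every recursive call has budget at most $3B/4$. The budgets in (a)–(d) sum to at most $w(F)+\eta B$.*

*Proof.* If $(j,i)$ is clear, no interval $[X^*(a^-),X^*(a^+)]$ with $a\in E_j$ contains $U_i$. After clipping to an interval $I\supseteq U_i$, an edge of $E_j$ can therefore have positive load only if one of its ends had its value in $I$.

Consequently the budgets in (b) sum to at most $\sum_{k\in S}\mu_k$, and the budget of run $k$ in (c) is at most $\mu_k+4B/K$. A special window is counted twice in (a) and has at most $2N$ probes in (d). The total exceeds $w(F)$ by at most

$$2\sum_{k\in S}\mu_k+|S|\,\frac{(8N+8)B}{K}\le\eta B,$$

by (5). The individual bounds for probes and for calls (b) and (c) are immediate.

For (a), consider an edge $a$ with $w(a)>0$ in slab $k$ of an ordinary window. Its load is at least 1. If $i_k<i(a)<i_{k+1}$, its weight was given to a piece with the color of the slab.

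If $i(a)\le i_k$, both $X^*(a^-)$ and $X^*(a^-)+\frac12$ have heights within $2\delta$ of line $i_k$. By (3), this line is coarse, so $a$ is counted in the $\mu$ of a selected run. If $i(a)\ge i_{k+1}$, the same argument applies to $X^*(a^-)+\frac12$, $X^*(a^+)$ and line $i_{k+1}$.

Adding the special windows and using (5), each budget in (a) is at most $2B/3+\eta B/2\le3B/4$. □

Each call thus has $\sigma$-value at most $\sigma(B)/(1+\eta)^2$. The cost of a largest booking is at most the sum of the costs of the bookings. Including the edges fixed in Step 1, the total booked cost is at most $\sigma(B)B$.

## 4. Joining the Partial Solutions

Set $\kappa(a)=\sigma(B)u_a$ on $F$, $\kappa=0$ on closed edges, and $\kappa=\infty$ elsewhere. We must find a schedule within the bounds with loads at most $\kappa$. The edges deleted in Step 1 need no limit, since their ends are fixed.

**Definition 3 (Valid function).** A function $G$ is *valid* on an edge $a$ if $0\le(1+\eta)\nabla G(a)\le\kappa(a)$.

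A schedule from (a)–(d) satisfies the stronger inequality $(1+\eta)^2\nabla G\le\kappa$ on the edge set of its call and on all edges outside $F$.

### 4.1. Joining Within a Window

**Lemma 4.** *For each window $j$, there is a function $W_j$ on its nodes that lies within the narrow bounds and is valid on $E_j$.*

*Proof.* In a special window, take $X_1$. In an ordinary window, let $U$ be as in (b) and put $\rho(y)=\eta\operatorname{dist}(y,\mathbb R\setminus U)$. For $X\in\{X_1,X_2\}$, define $\hat X(v)=X(v)$ if $X(v)\notin U$. If $X(v)$ lies in the component $I$ of $U$, define

$$\hat X(v)=\operatorname{median}\{X(v)-\rho(X(v)),\ R_{j,I}(v),\ X(v)+\rho(X(v))\}.$$

This value lies between $X(v)$ and $R_{j,I}(v)$. By (6), it is within the narrow bounds.

We first bound the loads. Suppose both ends of an edge have their $X$-values in the same component $I$. The functions $X\pm\rho(X)$ have loads between $(1-\eta)\nabla X$ and $(1+\eta)\nabla X$. The median is monotone and commutes with adding a constant, so

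$$0\le\nabla\hat X\le\max\{(1+\eta)\nabla X,\ \nabla R_{j,I}\}.$$

Otherwise, some point outside $U$ lies weakly between the two $X$-values. The two values of $\rho$ then sum to at most $\eta\nabla X$, so $0\le\nabla\hat X\le(1+\eta)\nabla X$. In both cases, $\hat X_\chi$ is valid on the slabs of color $\chi$.

It remains to show that $\hat X_1(v)=\hat X_2(v)$ when $v$ is shared by two slabs. For some selected line $i$, such a node is incident to an edge below $i$ and to an edge above $i$. Hence $X_1(v)$ and $X_2(v)$ lie between two integers whose heights are within $b\le2\delta$ of line $i$.

If the line is fine, these integers coincide by (3), and we are done. If it is coarse, let $I$ be the component containing $U_i$. The clipped bounds on the same two edges place the height of $R_{j,I}(v)$ within $b$ of the line as well. By (2),

$$|X_\chi(v)-R_{j,I}(v)|\le8\delta\,r(z_i).$$

Also by (2), $U_i$ contains every point at distance less than $r(z_i)/2$ from $z_i$. Therefore

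$$\rho(X_\chi(v))\ge\eta(\tfrac12-4\delta)\,r(z_i)\ge8\delta\,r(z_i).$$

Both medians thus equal $R_{j,I}(v)$. We can now define $W_j=\hat X_\chi$ on the slabs of color $\chi$. □

### 4.2. Joining Across Windows

**Lemma 5.** *There is a schedule within the bounds whose loads are at most $\kappa$.*

*Proof.* Suppose not. By Lemma 1, some path from a node $p$ to a node $q$ has length less than $\mathrm{lo}(q)-\mathrm{hi}(p)$. Choose such a path with the fewest edges. We will find a function that is valid on the whole path and lies within the bounds at $p$ and $q$. Summing its loads along the path then gives a contradiction.

Cut the path into *legs* at its inner border nodes. Each leg lies in a single $E_j$. If there is only one leg, $W_j$ is the required function. We assume that there are more.

*Part 1. Valid functions are nearly constant along the path.* Let $A(v)$ be $\mathrm{hi}(p)$ plus the length of the path up to $v$. Then $A(p)=\mathrm{hi}(p)$ and $A(q)<\mathrm{lo}(q)$. At every inner node,

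$$\mathrm{lo}(v)\le A(v)<\mathrm{hi}(v),\tag{7}$$

since otherwise a proper prefix or suffix would also violate the condition of Lemma 1.

Consider consecutive legs leading from $v$ to $v'$. Let $G$ be valid on them and within the bounds at $v$ and $v'$. Let $V$ be the total variation of $G$ along these legs. Their length is at least $1+\eta$ times the total ascent of $G$, so

$$A(v')-A(v)\ge G(v')-G(v)+\eta V.$$

Thus $\eta V\le(G(v)-A(v))+(A(v')-G(v'))$. A term belonging to $p$ or $q$ is nonpositive. At an inner border node, (7) and (2) bound the term by $\mathrm{hi}-\mathrm{lo}\le2\varphi\,r(G)$. Since $r$ is 1-Lipschitz,

$$\eta V\le2\varphi\,(2r(G(v))+V).$$

This gives $V\le\gamma\,r(G(v))/4$. By (2),

$$\text{the heights of }G\text{ on these legs differ by at most }\gamma.\tag{8}$$

*Part 2. Choice of the function.* Let $v_0$ be the first inner border node, and put $y=\psi(\mathrm{lo}(v_0))$. Let $\mathcal I$ be the set of lines within $b+3\gamma$ of $y$. It is a nonempty set of consecutive lines. By (7), $\mathrm{hi}(v_0)\ge\mathrm{lo}(v_0)+1$, so (3) shows that all lines of $\mathcal I$ are coarse.

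Call a window a *barrier* if it is special and has a blocked cell on a line of $\mathcal I$. Let $\alpha$ be the last barrier to the left of the column of $v_0$, and let $\beta$ be the first one to its right. If there is none, take $\alpha=0$ or $\beta=m+1$, respectively. Consider the cells $(j,i)$ with $\alpha<j<\beta$ and $i\in\mathcal I$.

- **Case A: one of these cells is selected.** It is not blocked, since its window would then be a barrier. So it belongs to a selected run $k$. The windows adjacent to this run are barriers, and hence the run spans all windows strictly between $\alpha$ and $\beta$. Put $G=R_k$. This function is valid on all existing windows from $\alpha$ to $\beta$.
- **Case B: none is selected.** The cells then have a common color $\chi$, and we take $\chi=1$ if there are no such cells. Put $G=X_\chi$.

In both cases $G$ is within the bounds at $v_0$. In Case A this follows from (6), because $X^*(v_0)$ lies in the collar of the run.

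*Part 3. Validity on every leg.* We prove the following by induction over the inner border nodes $v$, starting at $v_0$: the node $v$ lies in one of the columns $t_\alpha,\dots,t_{\beta-1}$, the function $G$ is valid from $v_0$ to $v$, and $G(v)$ is within the bounds.

Assume this for $v$. By (8), every number within the bounds of $v$ has height within $\gamma+2\varphi\le2\gamma$ of $y$. The next leg lies in a window $j$ with $\alpha\le j\le\beta$. Applying (8) again,

$$\text{any function valid on this leg and within the bounds has heights within }3\gamma\text{ of }y\text{ on it.}\tag{9}$$

In particular, this holds for $W_j$.

In Case A, $G$ is valid on the leg by its choice. The values of $W_j$ on the leg lie in the collar of the run and within the narrow bounds. By (6), $G$ is within the bounds on the leg.

In Case B, $G$ is within the bounds everywhere, and it is valid on the leg if window $j$ is special. If $j$ is ordinary, then $\alpha<j<\beta$, so each of its selected lines is more than $b+3\gamma$ away from $y$. By (9), no edge of the leg is above a selected line higher than $y$, or below a selected line lower than $y$. The leg therefore lies in the slab whose cells include the lines of $\mathcal I$. This slab has color $\chi$, so $G$ is valid on the leg.

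Finally, the leg cannot cross a barrier from one border to the other. Suppose it does, and take $a,P^+,P^-$ from (4) for a blocked cell of this barrier on a line of $\mathcal I$. Then

$$\psi(P^+(a^+))\ge y+4\gamma,\qquad\psi(P^-(a^-))\le y-4\gamma.$$

If $a$ is vertical, the leg visits its column. If $a$ is horizontal, the leg uses a horizontal edge of the same column. Either way, the leg contains a node weakly above $a^+$ in the column of $a^+$, or a node weakly below $a^-$ in the column of $a^-$. By monotonicity, $P^+$ or $P^-$ has height at least $4\gamma$ away from $y$ at that node. Both probes were retained in (d), so both are valid on the leg and within the bounds. This contradicts (9).

The induction is complete, and it includes the last leg. The same argument for validity and bounds, with $v=v_0$, applies to the first leg. Hence $G$ is valid on the whole path and within the bounds at both ends, which is the desired contradiction. □

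### 4.3. Computing the Overall Solution

**Theorem 1.** *There is a deterministic algorithm that, given a subproblem, returns an answer or fails, and does not fail if a witness exists. Its running time is $\exp((\log(nD(B+2))/\eta)^{O(1)})$.*

*Proof.* The calls in Section 3.2 are determined by the outcomes of the probes and the following data:

- the edges and values fixed in Step 1, and the border columns;
- the restrictions of Step 2, which by monotonicity consist of at most $N\delta/\varphi+1$ blocks of consecutive rows per border, each with an integer interval;
- for each line, its type, the rounded ends of its collar, and the two integer thresholds that define "above" and "below";
- for each cell, its type, its class among $A_1,A_2,S$, and the edge in (4) if it is blocked;
- the grouping of collars into components, and the budgets of the calls.

This is a list of $Q=(\log_2(2D)/\eta)^{O(1)}$ integers, each at most $(n+D+B+Q)^{O(1)}$. In particular, the algorithm never has to evaluate $\psi$.

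SOLVE tries all such lists. It discards a list if it is inconsistent, if a budget exceeds $3B/4$, or if a required call fails. Otherwise it forms $u$, checks its cost, and uses Lemma 1 to test whether $u$ extends to an answer. It returns the first answer found, so every output is correct.

If a witness exists, then induction on $B$ and Lemmas 3 and 5 show that some list succeeds. Each list generates a number of calls polynomial in $n$, $D$ and $Q$, and the recursion has depth at most $H(B)=O(\log(B+2))$. The time bound follows. □

**Theorem 2.** *Let $\varepsilon\in(0,1]$, and consider a feasible instance of $\mathcal P$ with nondecreasing costs that vanish at zero. In time $\exp((\log(n\Delta)/\varepsilon)^{O(1)})$, one can compute a booking of cost at most $(1+\varepsilon)\mathrm{OPT}$ and a plan in which every vehicle load and every inventory is at most $1+\varepsilon$ times its booked quantity.*

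*Proof.* See Appendix A.

## 5. Problem $\mathcal P$ with Concave Costs and Outsourcing

A setup cost plus a concave variable cost is a concave function of the load. For such costs, Theorem 2 yields plans that satisfy (1b) exactly.

We say that outsourcing has *markup at most* $\lambda\ge1$ if two conditions hold. First, every fleet $\mathcal V_t^e$ contains an uncapacitated carrier with a linear rate $\pi_t^e$. Second, $\pi_t^eC_t^{e,i}\le\lambda f_t^{e,i}(C_t^{e,i})$ for each capacitated vehicle of that fleet.

**Theorem 3.** *In addition to the assumptions of Theorem 2, let all costs be concave.*

*(a) Suppose the instance with all capacities divided by $1+\varepsilon$ is feasible, with optimum $\mathrm{OPT}_\varepsilon$. A feasible solution of $\mathcal P$ with cost at most $(1+\varepsilon)^2\mathrm{OPT}_\varepsilon$ can be found within the time bound of Theorem 2.*

*(b) Suppose storage is unlimited and outsourcing has markup at most $\lambda$. A feasible solution of $\mathcal P$ with cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $\exp((\lambda\log(n\Delta)/\varepsilon)^{O(1)})$.*

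*Proof.* A nondecreasing concave function with $f(0)=0$ satisfies $f(x)\le\theta f(u)$ whenever $x\le\theta u$ and $\theta\ge1$. Part (a) follows by applying Theorem 2 to the instance with reduced capacities.

For (b), apply Theorem 2 with accuracy $\varepsilon_0=\varepsilon/(7\lambda)$, and move each vehicle's excess load to the carrier of its fleet. Consider an overloaded vehicle with capacity $C$, cost $f$ and booking $u$. We have $u\le C<(1+\varepsilon_0)u$, and its excess is at most $\varepsilon_0C$. Its load now costs at most

$$(1+\lambda\varepsilon_0)f(C)\le(1+\lambda\varepsilon_0)(1+\varepsilon_0)f(u).$$

The total cost is therefore at most $(1+\lambda\varepsilon_0)(1+\varepsilon_0)^2\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. □

## 6. Concluding Remarks

For a fixed small error in cost and capacity, and a quasi-polynomially bounded spread of demands, serial chains of any length with arbitrary fleets and nondecreasing costs can be planned in quasi-polynomial time. With concave costs, unlimited storage and linear outsourcing at a bounded markup, no capacity has to be violated.

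We do not settle whether the running time can be made polynomial or independent of $\Delta$. We also do not settle whether the augmentation can be removed in general. Without it, (8) fails for paths along nearly saturated cuts, so these cuts would need a different treatment.

## References

Adamaszek A, Wiese A (2013) Approximation schemes for maximum weight independent set of rectangles. *Proc. 54th IEEE FOCS*, 400–409.

Ahmed S, He Q, Li S, Nemhauser GL (2016) On the computational complexity of minimum-concave-cost flow in a two-dimensional grid. *SIAM J. Optim.* 26(4):2059–2079. arXiv:1602.08515.

Aleksandrov L, Djidjev H, Guo H, Maheshwari A (2006) Partitioning planar graphs with costs and weights. *ACM J. Experimental Algorithmics* 11.

Chakrabarty D, Chekuri C, Khanna S, Korula N (2015) Approximability of capacitated network design. *Algorithmica* 72(2):493–514.

Demgensky I, Noltemeier H, Wirth HC (2000) Optimizing cost flows by modifying arc costs and capacities. *Proc. WG 2000*. doi:10.1007/3-540-40064-8_12.

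Djidjev HN (2000) Partitioning planar graphs with vertex costs: Algorithms and applications. *Algorithmica* 28(1):51–75.

Florian M, Klein M (1971) Deterministic production planning with concave costs and capacity constraints. *Management Science* 18(1):12–20.

Florian M, Lenstra JK, Rinnooy Kan AHG (1980) Deterministic production planning: Algorithms and complexity. *Management Science* 26(7):669–679.

Goisque G, Rapine C (2016) Polynomial time algorithm for multi-level in series capacitated lot-sizing problems with constant batch size. *International Workshop on Lot Sizing*. hal-01522801.

Hassin R (1981) Maximum flow in (s,t) planar networks. *Information Processing Letters* 13(3):107.

Hwang HC, Ahn HS, Kaminsky P (2013) Basis paths and a polynomial algorithm for the multistage production-capacitated lot-sizing problem. *Operations Research* 61(2):469–482.

Khuller S, Naor J, Klein P (1993) The lattice structure of flow in planar graphs. *SIAM J. Discrete Math.* 6(3):477–490.

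Kulkarni K, Bansal M. Transportation and inventory planning in serial supply chain with heterogeneous capacitated vehicles. Manuscript, Virginia Tech.

Lipton RJ, Tarjan RE (1979) A separator theorem for planar graphs. *SIAM J. Appl. Math.* 36(2):177–189.

Mehiri EM, Absi N, Suzanne E (2026) Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

van Hoesel CPM, Wagelmans APM (2001) Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research* 26(2):339–357.

van Hoesel S, Romeijn HE, Romero Morales D, Wagelmans APM (2005) Integrated lot sizing in serial supply chains with production capacities. *Management Science* 51(11):1706–1719.

Zangwill WI (1969) A backlogging model and a multi-echelon model of a dynamic economic lot size production system—a network approach. *Management Science* 15(9):506–527.

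## Appendix A: Proof for Theorem 2

Put $\varepsilon'=\varepsilon/3$.

**Scaling the quantities.** A plan is a flow in an acyclic network with one arc for each vehicle, store and demand. Let $n_0=O(n)$ be the number of arcs, and let $d_{\min}$ be the smallest positive demand. Define

$$g=\frac{\varepsilon'd_{\min}}{n_0},\qquad d'_t=\Big\lceil\frac{(1-\varepsilon')d_t}{g}\Big\rceil.$$

Then $D=\sum_td'_t\le T(n_0\Delta/\varepsilon'+1)$.

Decompose any feasible plan into at most $n_0$ paths, and round each path flow down to a multiple of $g$. Period $t$ then receives a multiple of $g$ that is at least $(1-\varepsilon')d_t$, and hence at least $gd'_t$. Discard the surplus. No load has increased. Measured in units of $g$, the instance with demands $d'$ therefore has a best integer plan of cost $\mathrm{OPT}'\le\mathrm{OPT}$.

Let $\hat c_a$ denote its edge costs. For a fleet, $\hat c_a$ is tabulated by the usual knapsack recursion, in time polynomial in $n$ and $D$.

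**Scaling the costs.** Guess the largest edge cost $\zeta$ in a best integer plan. There are at most $2LT(D+1)$ candidates. If $\zeta=0$, the procedure for $B=0$ gives a booking of cost zero with no overload. Otherwise put

$$\theta=\frac{\varepsilon'\zeta}{2LT},\qquad c_a=\lfloor\hat c_a/\theta\rfloor.$$

The scaled cost $B$ of that plan satisfies $B\le\mathrm{OPT}'/\theta\le B_0:=\lceil(2LT)^2/\varepsilon'\rceil$. Guess $B$ as well.

Take $\eta=\varepsilon'/(4H(B_0))$, so that $\sigma(B)\le\exp(\varepsilon'/2)\le1+\varepsilon'$. Apply Theorem 1 to the set of all priced edges, with the first column, the last column and row $L+1$ fixed. The resulting booking has true cost at most

$$\theta\,(\sigma(B)B+2LT)\le(1+2\varepsilon')\mathrm{OPT}'\le(1+\varepsilon)\mathrm{OPT}.$$

Keep the cheapest booking found over all guesses, together with its schedule.

**Restoring the demands.** Divide the booking of each fleet among its vehicles as in the knapsack table, and divide its load in the same proportions. Return to the original units and decompose the plan into paths. Multiply each path serving period $t$ by $d_t/(gd'_t)\le1/(1-\varepsilon')$.

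All demands are now met exactly. Each load is at most $(1+\varepsilon')/(1-\varepsilon')\le1+\varepsilon$ times its booking. Finally, $\log(2D)=O(\log(n\Delta/\varepsilon))$ and $1/\eta=O(\varepsilon^{-1}\log(n/\varepsilon))$, so Theorem 1 gives the stated running time. □
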